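\documentclass[conference,letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\up}{{\uparrow}}

\begin{document}
\title{Which Entropies Are Volumes on the Majorization Lattice?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributions that majorize a given one form its cone in the majorization lattice, and entropy decreases when the cone shrinks. We ask whether entropy is the volume of this cone under a fixed positive measure. On three or more outcomes, the Rényi entropy is a volume exactly for $\alpha\in[1,\infty]$, and we construct the measure. We also answer the question for every symmetric function that is continuous on the simplex and smooth in its interior, by proving a Schur--Ostrowski criterion of arbitrary order. Its second-order case characterizes supermodularity among the Schur-concave functions of this class. Among additive Schur-concave entropies, the supermodular ones are exactly the mixtures of Rényi orders in $\{0\}\cup[1,\infty]$. For every order and any number of distributions, we find all homogeneous linear inequalities among the Rényi entropies of their least upper bounds that hold on all finite alphabets. Finally, the Rényi distance on the lattice embeds isometrically in $L^1$ for $\alpha\in[1,\infty)$, and the Shannon distance realizes every finite $\ell_1$ metric on a large enough alphabet.
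\end{abstract}

\section{Introduction}

Majorization~\cite{marshall} orders probability mass functions (PMFs) by their concentration. The PMFs that majorize $\bp$ form the \emph{cone} of $\bp$. In economics, the cone consists of the income distributions that are at least as unequal as $\bp$. In quantum information, it describes the pure states that two parties can reach from a state with Schmidt vector $\bp$ by local operations and classical communication~\cite{nielsen}. Schwaiger et al.~\cite{schwaiger} proposed the volume of this reachable set as a measure of entanglement.
\smallbreak
Ordered PMFs form a lattice under majorization~\cite{bapat}, on which Cicalese and Vaccaro~\cite{cv} proved that Shannon entropy is supermodular. Yadav and Shkel~\cite{ys} extended this to Rényi entropy of order $\alpha\in\{0\}\cup[1,\infty]$ and to Tsallis entropy. They introduced a Rényi version of the entropy distance of~\cite{cgv}, and noted that the direct extension of supermodularity to three PMFs is false. Supermodularity has since been proved for all sums $\sum_i g(p_i)$ with $g$ concave~\cite{stevins} and for a range of Sharma--Mittal entropies~\cite{bruno}. The equality cases of the triangle inequality for $\alpha>1$ are given in~\cite{hariharan}.
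\smallbreak
The closest earlier result for many PMFs is due to Mages, Anastasiadi and Rohner~\cite{mages1}; see also~\cite[Eq.~(22)]{mages2}. They prove an inclusion--exclusion relation for zonogons, which gives inclusion--exclusion inequalities for sums of concave functions, and hence for the Shannon and Tsallis entropies. They reach Rényi-type quantities by transforming the addition along with the measure. This does not give linear inequalities for Rényi entropy.
\smallbreak
The cone of a least upper bound is the intersection of the cones. Hence the volume of the cone, under any positive measure, is supermodular. This suggests a question about the threshold at $\alpha=1$ found in~\cite{ys}: \emph{is Rényi entropy itself the volume of the cone?} For random variables, the analogous representation is Yeung's $I$-measure~\cite{yeung}, which can be negative. Choquet's theory~\cite{choquet} relates positive representations to an infinite family of inequalities. We reduce these inequalities to the signs of finitely many derivatives.

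\subsection{Our Contributions}
Call a function \emph{regular} if it is symmetric, continuous on the simplex, and smooth in its interior.
\smallbreak
\noindent$\bullet$ \textbf{A Schur--Ostrowski criterion of every order. }
A regular function satisfies the inclusion--exclusion inequalities up to order $m$ if and only if its mixed derivatives along at most $m$ distinct adjacent transfers are nonnegative (Theorem~\ref{thm:criterion}). The case $m=1$ is the classical test for Schur-concavity, the case $m=2$ adds supermodularity, and all orders together characterize volumes up to an additive constant. On a product of intervals such tests are standard~\cite{topkis}. The difficulty here is that least upper bounds involve concave majorants. We handle it by an explicit inversion formula.
\smallbreak
\noindent$\bullet$ \textbf{Rényi entropy as a volume. }
On at least three outcomes, $H_\alpha$ is a volume exactly for $\alpha\in[1,\infty]$ (Theorem~\ref{thm:renyi}). For these orders we obtain a form of supermodularity for any number of PMFs.
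\smallbreak
\noindent$\bullet$ \textbf{Additive entropies. }
For an additive Schur-concave function, supermodularity implies the inequalities of every order. It holds exactly for mixtures of Rényi orders in $\{0\}\cup[1,\infty]$ (Theorem~\ref{thm:additive}).
\smallbreak
\noindent$\bullet$ \textbf{Information inequalities. }
With no bound on the alphabet size, we find all homogeneous linear inequalities among the Rényi entropies of the least upper bounds of $m$ PMFs. For $\alpha\in(0,1]$ we find the exact set of attainable values (Theorem~\ref{thm:region}).
\smallbreak
\noindent$\bullet$ \textbf{The entropy distance. }
For $\alpha\in[1,\infty)$, the distance of~\cite{cgv,ys} is an $L^1$ metric. For $\alpha=1$ and unbounded alphabets, its finite subspaces are exactly the finite $\ell_1$ metrics (Corollary~\ref{cor:metric}).

\section{Notations and Preliminaries}

Logarithms are natural, $n\ge2$, and $[n]=\{1,\dots,n\}$. Let $\cP'_n$ be the simplex of PMFs on $[n]$, and let $\cP_n$ consist of those with non-increasing entries. Capital letters denote partial sums, so that $P_k=p_1+\dots+p_k$ and $P_0=0$. We write $\bp\preceq\bq$ if $P_k\le Q_k$ for all $k$. Let $\bu_j$ be the uniform PMF on $[j]$, and let $\be_j$ be the $j$th unit vector.

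The poset $\cP_n$ is a complete lattice with bottom $\bu_n$ and top $\bu_1$~\cite{bapat,cv}. The partial sums of a greatest lower bound (glb, $\wedge$) are the infima of the partial sums. Those of a least upper bound (lub, $\vee$) are the least concave majorant of the suprema. Padding with zeros makes $\cP_n$ a sublattice of $\cP_{n+1}$, and we put $\cP=\bigcup_n\cP_n$. Given $\bp_1,\dots,\bp_m$ and $I\subseteq[m]$, we write $\bp_I=\bigvee_{i\in I}\bp_i$, with $\bq\vee\bp_\varnothing=\bq$. The sorted independent coupling is denoted by $\bp\otimes\bq$.

\begin{definition}[Rényi and Tsallis entropies]
Let $S_\alpha(\bp)=\sum_ip_i^\alpha$. For $\alpha\in(0,\infty)\setminus\{1\}$,
\[
H_\alpha=\frac{\log S_\alpha}{1-\alpha},\qquad T_\alpha=\frac{1-S_\alpha}{\alpha-1}.
\]
The limiting cases are the Shannon entropy $H_1=T_1$, $H_0(\bp)=\log|\operatorname{supp}\bp|$, and $H_\infty(\bp)=-\log p_1$.
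\end{definition}

\begin{definition}[Regular and smooth functions]
Identify $F:\cP_n\to\mathbb R$ with its symmetric extension to $\cP'_n$. We call $F$ \emph{regular} if this extension is continuous, and is $C^\infty$ on the PMFs with positive entries. We call $F$ \emph{smooth} if it extends to a $C^\infty$ function on a neighborhood of $\cP'_n$ in the hyperplane $\sum_ix_i=1$. For $j\in[n-1]$ and $J\subseteq[n-1]$, put
\[
D_j=\frac{\partial}{\partial x_{j+1}}-\frac{\partial}{\partial x_j},\qquad D_J=\prod_{j\in J}D_j .
\]
\end{definition}

Thus $D_j$ is the derivative along a transfer of mass from entry $j$ to entry $j+1$. For $G(\bx)=\sum_ig(x_i)$, we have
\begin{align}\label{eq:sumder}
D_jG=g'(x_{j+1})-g'(x_j),\qquad D_jD_{j+1}G=-g''(x_{j+1}),
\end{align}
and $D_JG=0$ for every other nonempty $J$. The chain rule then gives
\begin{align}\label{eq:chain}
D_J\,\Phi(G)=\sum_{\pi}\Phi^{(|\pi|)}(G)\prod_{I\in\pi}D_IG,
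\end{align}
where $\pi$ ranges over the partitions of $J$ into singletons and pairs $\{j,j+1\}$.

\section{Cones in the Majorization Lattice}

The cone of $\bp\in\cP_n$ is $\up\bp=\{\br\in\cP_n:\br\succeq\bp\}$. It is closed, and $\up(\bp\vee\bq)=\up\bp\cap\up\bq$. For $K\subseteq[n-1]$ and numbers $y_k\le1$, the set
\begin{align}\label{eq:cone}
\{\br\succeq\bq:\ R_k\ge y_k\text{ for all }k\in K\}
\end{align}
contains its glb and is therefore a cone. So the cones generate the Borel $\sigma$-algebra, are closed under intersection, and include $\cP_n$. Hence a finite signed measure on $\cP_n$ is determined by its values on cones.

\begin{definition}[Volume]
A function $F:\cP_n\to\mathbb R$ is a \emph{volume} if there is a finite positive Borel measure $\nu$ on $\cP_n$, necessarily unique, with $F(\bp)=\nu(\up\bp)$ for all $\bp$.
\end{definition}

Our measures are built from lines above the Lorenz curve. Let
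\[
\Omega=\{(s,t):\ s\ge0,\ t>0,\ s+t<1\le s+nt\}.
\]
For $(s,t)\in\Omega$, let $\bh(s,t)\in\cP_n$ be the PMF with partial sums $\min\{1,s+tk\}$, $k\in[n]$. Define
\[
\Omega(\bp)=\{(s,t)\in\Omega:\bh(s,t)\succeq\bp\},\qquad
\phi_\bp(t)=\sum_i\min\{p_i,t\}-t\quad(0<t<1).
\]
The first lemma restates the classical integral representation of concave functions (cf.~\cite{liese}).

\begin{lemma}\label{lem:lines}
The section of $\Omega(\bp)$ at $t$ is the interval $[1-t-\phi_\bp(t),\,1-t)$. In particular, $\phi_{\bp\vee\bq}=\min\{\phi_\bp,\phi_\bq\}$. If $g$ is continuous and concave on $[0,1]$ and $C^2$ on $(0,1]$, then
\begin{align}\label{eq:lines}
\sum_{i=1}^ng(p_i)=g(1)+(n-1)g(0)-\int_{\Omega(\bp)}g''(t)\,ds\,dt .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lines}.
\end{proof}

The second lemma represents an arbitrary smooth function by a signed measure, and computes the marginals of that measure on every cone. It is a continuous counterpart of Möbius inversion on the lattice of integer partitions~\cite{brylawski}.

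Fix $\bq\in\cP_n$ and a nonempty $K\subseteq[n-1]$. For $y\in[0,1)^K$, let $\bz=\bz(y)$ be the least element of~\eqref{eq:cone}. It is given by a least concave majorant, so it is continuous in $y$. Put
\[
Y=\{y\in[0,1)^K:\ Z_k(y)=y_k\text{ for all }k\in K\}.
\]
Equivalently, $Y$ is the set of vectors $(R_k)_{k\in K}$ with $\br\succeq\bq$ and $R_{\max K}<1$.

A \emph{run} is a set $C=K\cap[a,b]$ with $a\le b$ in $K$. It is \emph{long} if $b-a\ge2$. To each family $\cC$ of disjoint long runs, possibly empty, we attach
\begin{gather*}
J=K\setminus\bigcup_{C\in\cC}C,\qquad A=\{\min C+1:C\in\cC\},\qquad
L_\cC=D_J\prod_{a\in A}\Big(-\tfrac12D_a^2\Big),\\
Y_\cC=\{y\in Y:\ z_{\min C+1}(y)=\dots=z_{\max C}(y)\text{ for all }C\in\cC\}.
\end{gather*}
On $Y_\cC$ we have $y_k=s_C+t_Ck$ for $k\in C$, with unique $s_C,t_C$. Let $\lambda_\cC$ be Lebesgue measure on $Y_\cC$ in the coordinates $(y_j)_{j\in J}$ and $(s_C,t_C)_{C\in\cC}$. It is finite. Because the runs are long,
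\begin{align}\label{eq:separate}
\text{for $a\in A$, neither $x_a$ nor $x_{a+1}$ occurs in any $D_j$ with $j\in(J\cup A)\setminus\{a\}$.}
\end{align}

\begin{lemma}[Inversion formula]\label{lem:inversion}
For every smooth $F$, there is a finite signed measure $\nu_F$ on $\cP_n$ with $F(\bp)=\nu_F(\up\bp)$ for all $\bp$. For all $\bq$ and $K$ as above and all Borel sets $B\subseteq Y$,
\begin{align}\label{eq:inversion}
\nu_F\{\br\succeq\bq:(R_k)_{k\in K}\in B\}
=\sum_{\cC}\int_{B\cap Y_\cC}(L_\cC F)(\bz(y))\,d\lambda_\cC(y).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inversion}.
\end{proof}

With $\bq=\bu_j$ and $K=[j-1]$, formula~\eqref{eq:inversion} gives $\nu_F$ on the PMFs with exactly $j\ge2$ nonzero entries. The remaining mass is $\nu_F\{\bu_1\}=F(\bu_1)$.

\begin{remark}
The terms with $\cC\neq\varnothing$ live on PMFs with tied entries. For example, let $F=p_1p_2p_3p_4$ on $\cP_4$. Then $\nu_F$ has density $p_1-p_2+p_3-p_4$ in the interior and density $p_1p_4$ on the face $p_2=p_3$. The two parts have masses $1/432$ and $11/6912$, which add up to $F(\bu_4)=1/256$.
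\end{remark}

By symmetry, these additional terms impose no additional sign conditions.

\begin{lemma}\label{lem:sign}
Let $F$ be smooth, with $D_IF\ge0$ on $\cP_n$ whenever $1\le|I|\le|K|$. Then every integrand in~\eqref{eq:inversion} is nonnegative.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

\section{Higher-Order Monotonicity Property}

\begin{definition}[cf.~\cite{choquet}]
A function $F:\cP_n\to\mathbb R$ is \emph{$m$-monotone} if, for all $l\in[m]$ and $\bq,\bp_1,\dots,\bp_l\in\cP_n$,
\[
\Delta F(\bq;\bp_1,\dots,\bp_l):=\sum_{I\subseteq[l]}(-1)^{|I|}F(\bq\vee\bp_I)\ge0 .
\]
\end{definition}

A function is $1$-monotone exactly when it is Schur-concave. It is $2$-monotone exactly when it is also supermodular, that is, $F(\bp_1)+F(\bp_2)\le F(\bp_1\wedge\bp_2)+F(\bp_1\vee\bp_2)$. For one direction, take $\bq=\bp_1\wedge\bp_2$. For the other, apply supermodularity to $\bq\vee\bp_1$ and $\bq\vee\bp_2$, whose glb majorizes $\bq$. If $F(\bp)=\nu(\up\bp)$ for a signed measure $\nu$, then inclusion--exclusion gives
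\begin{align}\label{eq:ie}
\Delta F(\bq;\bp_1,\dots,\bp_l)=\nu\Big(\up\bq\setminus\bigcup_{i\in[l]}\up\bp_i\Big).
\end{align}
So a volume is $m$-monotone for every $m$. The following theorem extends the Schur--Ostrowski criterion~\cite[Ch.~3]{marshall} to all orders.

\begin{theorem}\label{thm:criterion}
Let $F:\cP_n\to\mathbb R$ be regular and let $m\ge1$. The following are equivalent.
\begin{enumerate}[(a)]
\item $F$ is $m$-monotone.
\item $D_JF(\bp)\ge0$ for all $\bp\in\cP_n$ with positive entries and all $J\subseteq[n-1]$ with $1\le|J|\le m$.
\end{enumerate}
Moreover, $F$ is a volume if and only if $F(\bu_1)\ge0$ and (b) holds with $m=n-1$.
\end{theorem}
\begin{proof}
\textbf{((a) implies (b)).} Let $\bq$ have distinct positive entries, and put $\bp_j=\bq+\varepsilon(\be_j-\be_{j+1})$ for $j\in J$. This raises only the $j$th partial sum. For small $\varepsilon>0$, each vector $\bq+\varepsilon\sum_{j\in I}(\be_j-\be_{j+1})$ is ordered, and hence equals $\bq\vee\bp_I$. Therefore
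\[
\varepsilon^{-|J|}\,\Delta F(\bq;(\bp_j)_{j\in J})\to D_JF(\bq)\qquad\text{as }\varepsilon\to0.
\]
PMFs with ties are covered by continuity.

\smallbreak\noindent
\textbf{((b) implies (a)).} Suppose first that $F$ is smooth, so that (b) holds on all of $\cP_n$. Let $l\le m$, and let $P_{i,k}$ be the partial sums of $\bp_i$. For $\br$ in the set on the right of~\eqref{eq:ie}, let $k_i\in[n-1]$ be the first index with $R_{k_i}<P_{i,k_i}$. Split the set according to $(k_1,\dots,k_l)$.

The conditions $\br\succeq\bq$ and $R_k\ge P_{i,k}$, for all $i$ and $k<k_i$, define a cone $\up\bq'$ by~\eqref{eq:cone}. So each piece has the form
\[
\{\br\succeq\bq':\ R_{k_i}<P_{i,k_i}\text{ for all }i\in[l]\}.
\]
Its $\nu_F$-measure is given by~\eqref{eq:inversion} with $K=\{k_1,\dots,k_l\}$. As $|K|\le m$, this measure is nonnegative by Lemma~\ref{lem:sign}. Summing over the pieces proves (a).

For regular $F$, put $\bp^\varepsilon=(1-\varepsilon)\bp+\varepsilon\bu_n$ and $F_\varepsilon(\bp)=F(\bp^\varepsilon)$. For $0<\varepsilon<1$, the function $F_\varepsilon$ is smooth and satisfies (b). Since $F_\varepsilon\to F$ pointwise, (a) follows.

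\smallbreak\noindent
\textbf{(Volumes).} The conditions are necessary by~\eqref{eq:ie} and the first part. Suppose they hold. Then $F$ is Schur-concave, so $F_\varepsilon(\bu_1)\ge F(\bu_1)\ge0$. By Lemma~\ref{lem:sign} with $\bq=\bu_j$ and $K=[j-1]$, the measure $\nu_{F_\varepsilon}$ is positive. Its total mass is $F(\bu_n)$. As $\cP_n$ is compact, these measures converge weakly to some $\nu$ along a sequence $\varepsilon\to0$.

Cones are closed, so $\nu(\up\bp)\ge F(\bp)$, with equality for $\bp=\bu_n$. If $\bp\ne\bu_n$, then $P_k>k/n$ for all $k\in[n-1]$. For $0<\delta<1$, the cone $\up\bp^\delta$ therefore contains a relatively open neighborhood of $\up\bp$, which gives $\nu(\up\bp)\le F(\bp^\delta)$. Letting $\delta\to0$ yields $\nu(\up\bp)=F(\bp)$.
\end{proof}

\begin{remark}
It is not enough for $F$ to be smooth on PMFs with distinct entries. The function $F=1-P_2$ on $\cP_4$ satisfies (b) there for every $m$. Yet for $\bp=(0.5,0.2,0.2,0.1)$ and $\bq=(0.4,0.3,0.3,0)$, we have $F(\bp)=F(\bq)=F(\bp\wedge\bq)=0.3$ and $F(\bp\vee\bq)=0.25$.
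\end{remark}

We give two examples. The first includes functions that are not of the form $\sum_ig(p_i)$. The second shows that the orders of monotonicity are distinct.

\begin{corollary}\label{cor:examples}
(a) Every elementary symmetric polynomial is a volume on $\cP_n$, and in particular is supermodular.

(b) Let $\alpha\in(0,1)$, $\theta=1/(1-\alpha)$ and $n\ge2m$. The Hill number $e^{H_\alpha}$ is $m$-monotone on $\cP_n$ if and only if $\theta$ is an integer or $\theta\ge m-1$. For integer $\theta$, it is a volume for every $n$.
\end{corollary}
\begin{proof}
(a) The polynomials are the coefficients of $E=\prod_i(1+wx_i)$ in $w$. The derivative $D_JE$ factors over the maximal intervals $\{a,\dots,b\}$ of $J$ and the untouched variables. Since $E$ is affine in each variable,
\[
D_a\cdots D_b\prod_{i=a}^{b+1}(1+wx_i)=w^{b-a+1}\sum_{i=a}^{b+1}(-1)^{i-a}(1+wx_i).
\]
This has nonnegative coefficients when $\bx\in\cP_n$.

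(b) Apply~\eqref{eq:chain} with $G=S_\alpha$ and $\Phi(x)=x^\theta$. All $D_IG$ are nonnegative, so $\Phi',\dots,\Phi^{(m)}\ge0$ is sufficient. It is also necessary. Indeed, for $J=\{1,3,\dots,2j-1\}$ the sum is the single term $\Phi^{(j)}(G)\prod_{i\in J}D_iG$, and the product is positive at PMFs with distinct positive entries. Finally, $\Phi^{(j)}$ has the sign of $\theta(\theta-1)\cdots(\theta-j+1)$.
\end{proof}

\section{Volume Property}

For Rényi entropy, the measure has a direct description. For $\alpha\in(0,\infty)$, let $\tau_\alpha$ be the image of $\alpha t^{\alpha-2}\,ds\,dt$ under $\bh:\Omega\to\cP_n$. Let $\tau_\alpha^{\wedge j}$ be the image of its $j$-fold product under $(\br_1,\dots,\br_j)\mapsto\br_1\wedge\dots\wedge\br_j$.

\begin{theorem}\label{thm:renyi}
For $\alpha\in(0,\infty)$, $T_\alpha$ is a volume with measure $\tau_\alpha$. For $\alpha\in[1,\infty]$, $H_\alpha$ is a volume. Its measure $\nu_\alpha$ is given by $\nu_1=\tau_1$, by
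\begin{align}\label{eq:nu}
\nu_\alpha=\sum_{j\ge1}\frac{(\alpha-1)^{j-1}}{j}\,\tau_\alpha^{\wedge j}\qquad(1<\alpha<\infty),
\end{align}
and, for $\alpha=\infty$, by the image of $dt/t$ on $[1/n,1)$ under $t\mapsto\bh(0,t)$.

The entropy $H_0$ is $m$-monotone for every $m$, but is not a volume. For $\alpha\in(0,1)$ and $n\ge3$, $H_\alpha$ is not supermodular, and hence is not a volume.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lines} to $g(x)=(x-x^\alpha)/(\alpha-1)$, or to $g(x)=-x\log x$ if $\alpha=1$. This gives $T_\alpha(\bp)=\tau_\alpha(\up\bp)$, and the case $\bp=\bu_n$ shows that $\tau_\alpha$ is finite.

A glb majorizes $\bp$ exactly when each of its arguments does, so $\tau_\alpha^{\wedge j}(\up\bp)=T_\alpha(\bp)^j$. This is the usual product rule for convolution on a semigroup~\cite{berg}. For $1<\alpha<\infty$, we have $(\alpha-1)T_\alpha=1-S_\alpha\in[0,1)$, and thus
\[
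H_\alpha=-\frac{\log\big(1-(\alpha-1)T_\alpha\big)}{\alpha-1}=\sum_{j\ge1}\frac{(\alpha-1)^{j-1}}{j}\,T_\alpha^{\,j}.
\]
This proves~\eqref{eq:nu}, with total mass $\log n$. For $\alpha=\infty$, note that $\bh(0,t)\succeq\bp$ exactly when $t\ge p_1$.

\smallbreak\noindent
\textbf{(Order zero).} We have $H_0=\sum_{j=2}^n\chi_j\log\frac{j}{j-1}$, where $\chi_j(\bp)$ is the indicator of $p_j>0$. The support of a lub is the smaller of the two supports, so $\chi_j(\bp\vee\bq)=\chi_j(\bp)\chi_j(\bq)$. Hence $\Delta\chi_j=\chi_j(\bq)\prod_i(1-\chi_j(\bp_i))\ge0$. On the other hand, the cones of $(1-x,x,0,\dots,0)$ decrease to $\{\bu_1\}$ as $x\downarrow0$, while $H_0$ stays equal to $\log2\neq H_0(\bu_1)$. So no measure represents $H_0$.

\smallbreak\noindent
\textbf{(Orders in $(0,1)$).} This failure was observed in~\cite{ys} through a numerical example on $\cP_4$. On $\cP_3$, by~\eqref{eq:chain},
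\[
D_1D_2H_\alpha=\frac{\alpha p_2^{\alpha-2}}{S_\alpha}
-\frac{\alpha^2(p_2^{\alpha-1}-p_1^{\alpha-1})(p_3^{\alpha-1}-p_2^{\alpha-1})}{(1-\alpha)S_\alpha^2},
\]
which tends to $-\infty$ as $\bp\to(2/3,1/3,0)$. Since $H_\alpha$ is Schur-concave, Theorem~\ref{thm:criterion} shows that it is not supermodular on the sublattice $\cP_3$.
\end{proof}

The next corollary gives two extensions of supermodularity to $m$ PMFs. Both reduce to it when $m=2$.

\begin{corollary}\label{cor:many}
Let $\alpha\in[1,\infty]$ and $\bp_1,\dots,\bp_m\in\cP_n$, and put $\bp_{(k)}=\bigwedge_{|I|=k}\bp_I$. Then
\[
\sum_{i=1}^mH_\alpha(\bp_i)\le\sum_{k=1}^mH_\alpha(\bp_{(k)}),
\qquad
\sum_{\varnothing\ne I\subseteq[m]}(-1)^{|I|-1}H_\alpha(\bp_I)\le H_\alpha\Big(\bigwedge_{i=1}^m\bp_i\Big).
\]
\end{corollary}
\begin{proof}
A PMF in exactly $j$ of the cones $\up\bp_i$ lies in $\up\bp_{(k)}$ for every $k\le j$. Integrating against $\nu_\alpha$ gives the first inequality. The second follows from $\bigcup_i\up\bp_i\subseteq\up\bigwedge_i\bp_i$.
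\end{proof}

Call $F:\cP\to\mathbb R$ \emph{additive} if $F(\bp\otimes\bq)=F(\bp)+F(\bq)$ for all $\bp,\bq$. In contrast to Corollary~\ref{cor:examples}(b), all orders $m\ge2$ coincide for additive functions.

\begin{theorem}\label{thm:additive}
Let $F:\cP\to\mathbb R$ be additive and Schur-concave. The following are equivalent.
\begin{enumerate}[(a)]
\item $F$ is supermodular on every $\cP_n$.
\item $F$ is $m$-monotone on every $\cP_n$, for every $m$.
\item $F=\int H_\alpha\,d\xi(\alpha)$ for a finite positive measure $\xi$ on $\{0\}\cup[1,\infty]$.
\end{enumerate}
Moreover, $F$ is a volume on every $\cP_n$ if and only if (c) holds with $\xi\{0\}=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:additive}.
\end{proof}

\section{Information Inequalities}

We now ask which values the entropies of the $2^m-1$ lubs of $m$ PMFs can take together.

\begin{definition}[Atoms]
The \emph{atoms} of a real vector $(v_I)_{\varnothing\ne I\subseteq[m]}$ are the numbers $c_U=\sum_{I\supseteq U}(-1)^{|I\setminus U|}v_I$, for $\varnothing\ne U\subseteq[m]$. Equivalently, $v_I=\sum_{U\supseteq I}c_U$.
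\end{definition}

Call a homogeneous linear inequality \emph{valid for $H_\alpha$} if it holds for $v_I=H_\alpha(\bp_I)$ whenever $\bp_1,\dots,\bp_m\in\cP$.

\begin{theorem}\label{thm:region}
Let $m\ge2$.
\begin{enumerate}[(a)]
\item For $\alpha\in\{0\}\cup[1,\infty]$, the inequalities valid for $H_\alpha$ are exactly the nonnegative combinations of the inequalities $c_U\ge0$.
\item For $\alpha\in(0,1]$, a vector equals $(T_\alpha(\bp_I))_I$ for some non-deterministic $\bp_1,\dots,\bp_m\in\cP$ if and only if its atoms are nonnegative and $c_{[m]}>0$.
\item For $\alpha\in(0,1)$, the inequalities valid for $H_\alpha$ are exactly the consequences of $v_I\ge v_{I'}\ge0$ for $I\subseteq I'$.
\end{enumerate}
\end{theorem}
\begin{proof}
The main step is a construction that realizes each atom at its own scale of probabilities. See Appendix~\ref{app:region}.
\end{proof}

\begin{remark}
Since $H_\alpha$ is a strictly increasing function of $T_\alpha$, part (b) gives the exact Shannon and Rényi regions for $\alpha\in(0,1]$, without passing to a closure. The nonnegativity of the Shannon and Tsallis atoms also follows from~\cite{mages1,mages2}. Part (c) parallels the result of Linden, Mosonyi and Winter~\cite{linden} on joint Rényi entropies of random variables. There, no further inequalities hold on either side of $\alpha=1$, whereas here the two sides differ.
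\end{remark}

\section{Applications to Econometrics and Entanglement}

The distance proposed in~\cite{cgv,ys} for comparing populations is
\[
d_\alpha(\bp,\bq)=H_\alpha(\bp)+H_\alpha(\bq)-2H_\alpha(\bp\vee\bq).
\]

\begin{corollary}\label{cor:metric}
For $\alpha\in[1,\infty)$, we have $d_\alpha(\bp,\bq)=\nu_\alpha(\up\bp\,\triangle\,\up\bq)$. Hence $(\cP_n,d_\alpha)$ embeds isometrically in $L^1(\nu_\alpha)$. For $\alpha=1$,
\begin{align}\label{eq:d1}
d_1(\bp,\bq)=\int_0^1\Big|\sum_i\min\{p_i,t\}-\sum_i\min\{q_i,t\}\Big|\,\frac{dt}{t},
\end{align}
and a finite metric space embeds isometrically in $(\cP,d_1)$ if and only if it embeds isometrically in $\ell_1$.
\end{corollary}
\begin{proof}
The first formula follows from Theorem~\ref{thm:renyi}, and the embedding sends $\bp$ to the indicator of its cone. Lemma~\ref{lem:lines} then gives~\eqref{eq:d1}.

A metric on $[m]$ embeds in $L^1$, or equivalently in $\ell_1$, exactly when it is a nonnegative combination $\sum_Uc_U\delta_U$ of cuts~\cite{deza}. Here $\delta_U(i,j)=1$ if $U$ contains exactly one of $i$ and $j$, and $\delta_U(i,j)=0$ otherwise. Since $\delta_{[m]}=0$, we may take $c_{[m]}=1$. The PMFs given by Theorem~\ref{thm:region}(b) for these atoms satisfy $d_1(\bp_i,\bp_j)=\sum_Uc_U\delta_U(i,j)$.
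\end{proof}

So for $\alpha\in[1,\infty)$, the distance measures the populations that are at least as unequal as exactly one of $\bp$ and $\bq$. The Rényi--Theil index $\log n-H_\alpha(\bp)$ of~\cite{ys} is the measure of the complement of $\up\bp$. Also, $H_\alpha(\bp\vee\bq)$ is an inner product of indicators, and is therefore a positive semidefinite kernel on populations.

For bipartite pure states of local dimension at least three, Theorem~\ref{thm:renyi} says that the Rényi entanglement entropy is the measure of the reachable set exactly when $\alpha\ge1$. By Corollary~\ref{cor:examples}, the polynomials that define the concurrence monotones~\cite{gour} are such volumes too. So is the negativity $(e^{H_{1/2}}-1)/2$, while the logarithmic negativity $H_{1/2}$ is not.

\section{Conclusion}
For $\alpha\ge1$, the supermodularity of Rényi entropy and the triangle inequality for its distance both come from one positive measure on the lattice. For any regular function, the signs of finitely many derivatives decide whether such a measure exists, up to an additive constant. Two problems are not settled here: the exact, nonlinear region of the vectors $(H_\alpha(\bp_I))_I$ for $1<\alpha<\infty$, and the complete set of inequalities that involve both glbs and lubs.

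\begin{thebibliography}{99}
\bibitem{marshall} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{nielsen} M. A. Nielsen, ``Conditions for a class of entanglement transformations,'' \emph{Phys. Rev. Lett.}, vol. 83, 1999.
\bibitem{schwaiger} K. Schwaiger, D. Sauerwein, M. Cuquet, J. I. de Vicente, and B. Kraus, ``Operational multipartite entanglement measures,'' \emph{Phys. Rev. Lett.}, vol. 115, 2015.
\bibitem{bapat} R. B. Bapat, ``Majorization and singular values III,'' \emph{Linear Algebra Appl.}, vol. 145, 1991.
\bibitem{cv} F. Cicalese and U. Vaccaro, ``Supermodularity and subadditivity properties of the entropy on the majorization lattice,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{ys} A. K. Yadav and Y. Y. Shkel, ``Geometry of Rényi entropy on the majorization lattice,'' arXiv:2605.09655, 2026.
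\bibitem{cgv} F. Cicalese, L. Gargano, and U. Vaccaro, ``Information theoretic measures of distances and their econometric applications,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{stevins} A. Stévins, M. G. Jabbour, S. Deside, and N. J. Cerf, ``Majorization precursors to supermodularity and subadditivity on the majorization lattice,'' arXiv:2605.30331, 2026.
\bibitem{bruno} R. Bruno and U. Vaccaro, ``The Sharma--Mittal entropy is subadditive and supermodular on the majorization lattice,'' arXiv:2605.18600, 2026.
\bibitem{hariharan} T. Hariharan, P. Krishnan, and A. Deshpande, ``On measures of dissimilarity on the majorization simplex,'' arXiv:2610.16687, 2026.
\bibitem{mages1} T. Mages, E. Anastasiadi, and C. Rohner, ``Non-negative decomposition of multivariate information: From minimum to Blackwell-specific information,'' \emph{Entropy}, vol. 26, 2024.
\bibitem{mages2} T. Mages and C. Rohner, ``Quantifying redundancies and synergies with measures of inequality,'' arXiv:2407.04415, 2024.
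\bibitem{yeung} R. W. Yeung, ``A new outlook on Shannon's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{choquet} G. Choquet, ``Theory of capacities,'' \emph{Ann. Inst. Fourier}, vol. 5, 1954.
\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol. 26, 1978.
\bibitem{liese} F. Liese and I. Vajda, ``On divergences and informations in statistics and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{brylawski} T. Brylawski, ``The lattice of integer partitions,'' \emph{Discrete Math.}, vol. 6, 1973.
\bibitem{berg} C. Berg, J. P. R. Christensen, and P. Ressel, \emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem{linden} N. Linden, M. Mosonyi, and A. Winter, ``The structure of Rényi entropic inequalities,'' \emph{Proc. R. Soc. A}, vol. 469, 2013.
\bibitem{deza} M. M. Deza and M. Laurent, \emph{Geometry of Cuts and Metrics}. Springer, 1997.
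\bibitem{gour} G. Gour, ``Family of concurrence monotones and its applications,'' \emph{Phys. Rev. A}, vol. 71, 2005.
\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{mu} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``From Blackwell dominance in large samples to Rényi divergences and back again,'' \emph{Econometrica}, vol. 89, 2021.
\bibitem{jensen} A. K. Jensen, ``Asymptotic majorization of finite probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:lines}}\label{app:lines}
\begin{proof}
By the definitions,
\begin{align}\label{eq:omegap}
\Omega(\bp)=\{(s,t):\ t>0,\ s+t<1,\ s+tk\ge P_k\text{ for }0\le k\le n\},
\end{align}
where $k=0$ and $k=n$ give the constraints $s\ge0$ and $s+nt\ge1$. As $\bp$ is ordered,
\[
\max_{0\le k\le n}(P_k-tk)=\sum_i\max\{p_i-t,0\}=1-t-\phi_\bp(t).
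\]
This identifies the section, whose length is $\phi_\bp(t)\ge0$. The formula for $\phi_{\bp\vee\bq}$ follows from $\Omega(\bp\vee\bq)=\Omega(\bp)\cap\Omega(\bq)$. Finally, integration by parts gives
\[
g(x)=(1-x)g(0)+xg(1)-\int_0^1(\min\{x,t\}-xt)\,g''(t)\,dt .
\]
Summing over $x=p_1,\dots,p_n$ yields~\eqref{eq:lines}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inversion}}\label{app:inversion}
\begin{proof}
Define $\nu_F$ as described after the lemma: it has mass $F(\bu_1)$ at $\bu_1$, and on the PMFs with exactly $j\ge2$ nonzero entries it is given by the right side of~\eqref{eq:inversion} with $\bq=\bu_j$ and $K=[j-1]$. We must prove $F(\bp)=\nu_F(\up\bp)$ and the general case of~\eqref{eq:inversion}.

\smallbreak\noindent
\textbf{(Reduction to products).} Each of these identities is linear in $F$. Each is preserved when $F$ and its derivatives of order at most $n$ converge uniformly on $\cP'_n$. By polynomial approximation and averaging over permutations, it suffices to treat symmetric polynomials.

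Let $f(x)=\sum_{k=0}^d\gamma_kx^k$ with $d\ge2$. As a polynomial in $\gamma$, the product $\prod_if(x_i)$ has as its coefficients all monomial symmetric polynomials with exponents at most $d$. So it suffices to prove the identities for $F=\prod_if(x_i)$ with $\gamma$ in a nonempty open set. We use the open set on which $f>0$ and $(\log f)''<0$ throughout $[0,1]$. It contains $f=2-x^2$.

\smallbreak\noindent
\textbf{(A random PMF).} Put $g=\log f$, $G=\sum_ig(x_i)$ and $\kappa=-g''>0$, so that $F=e^G$. Let $\Pi$ be a Poisson process on $\Omega$ with the finite intensity $d\mu=\kappa(t)\,ds\,dt$. Let $\br$ be the glb of the PMFs $\bh(\omega)$, $\omega\in\Pi$, with $\br=\bu_1$ if $\Pi$ is empty. Since $\Omega(\bu_n)=\Omega$, Lemma~\ref{lem:lines} gives
\begin{align}\label{eq:void}
\mathbb P(\br\succeq\bp)=\mathbb P(\Pi\subseteq\Omega(\bp))=e^{-\mu(\Omega\setminus\Omega(\bp))}=\frac{F(\bp)}{F(\bu_n)} .
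\end{align}
Let $\nu$ be $F(\bu_n)$ times the law of $\br$. Then $F(\bp)=\nu(\up\bp)$. It remains to show that $\nu$ satisfies~\eqref{eq:inversion}, for this also implies $\nu=\nu_F$.

\smallbreak\noindent
\textbf{(The lowest lines).} Suppose that $\br\succeq\bq$ and $(R_k)_{k\in K}\in B$. For $k\in K$ we have $R_k<1$, so $R_k$ is the minimum of $s+tk$ over $(s,t)\in\Pi$. Almost surely, each such minimum is attained by a single point of $\Pi$. A given line is lowest on an interval of the real axis, so the minimizers partition $K$ into runs.

Fix a partition of $K$ into runs $C_1,\dots,C_l$. Given points $\omega_i=(s_i,t_i)$, $i\in[l]$, define $y_k=s_i+t_ik$ for $k\in C_i$. Almost surely, the event above occurs with this partition if and only if there are distinct $\omega_1,\dots,\omega_l\in\Pi$ with $y\in B$ and $\Pi\subseteq\Omega(\bz(y))$. In that case the tuple is unique.

The multivariate Mecke equation~\cite[Theorem~4.4]{last} states that, for measurable $\Psi\ge0$,
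\[
\mathbb E\sum_{\omega_1,\dots,\omega_l\in\Pi\text{ distinct}}\Psi(\omega_1,\dots,\omega_l,\Pi)
=\int\mathbb E\,\Psi(\omega_1,\dots,\omega_l,\Pi\cup\{\omega_1,\dots,\omega_l\})\,d\mu^l .
\]
Together with~\eqref{eq:void}, it shows that the partition contributes
\begin{align}\label{eq:mecke}
\int\mathbf 1\{y\in B\}\,F(\bz(y))\prod_{i=1}^l\mathbf 1\{\omega_i\in\Omega(\bz(y))\}\,\kappa(t_i)\,ds_i\,dt_i
\end{align}
to $\nu\{\br\succeq\bq:(R_k)_{k\in K}\in B\}$.

\smallbreak\noindent
\textbf{(Evaluating the integral).} Let $y\in B$ and $k\in K$. Then $Z_k=y_k<1$, and so $z_{k+1}>0$. By~\eqref{eq:omegap} and the concavity of the partial sums, a line of slope $t$ through $(k,Z_k)$ belongs to $\Omega(\bz)$ if and only if $z_{k+1}\le t\le z_k$. There are three kinds of runs in~\eqref{eq:mecke}.
\begin{itemize}
\item For a run $\{k\}$, change variables from $(s,t)$ to $(y_k,t)$, with Jacobian one. Integrating over $t$ gives the factor $g'(z_{k+1})-g'(z_k)=D_kG(\bz)$.
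\item For a run $\{k,k+1\}$, change variables to $(y_k,y_{k+1})$, again with Jacobian one. The slope is $z_{k+1}$, so the line belongs to $\Omega(\bz)$. The factor is $\kappa(z_{k+1})=D_kD_{k+1}G(\bz)$.
\item For a long run $C$, keep the variables $(s,t)$, and let $a=\min C+1$. The slope is the average of $z_a,\dots,z_{\max C}$. The line belongs to $\Omega(\bz)$ exactly when these entries are equal, and the factor is then $\kappa(z_a)$.
\end{itemize}

Now sum over the partitions whose family of long runs is $\cC$. The other runs form an arbitrary partition of $J$ into singletons and adjacent pairs. By~\eqref{eq:chain} with $\Phi=\exp$, the sum is
\[
\int_{B\cap Y_\cC}(D_JF)(\bz)\prod_{a\in A}\kappa(z_a)\,d\lambda_\cC .
\]
At a point with $x_a=x_{a+1}$,
\[
-\tfrac12D_a^2\big[f(x_a)f(x_{a+1})\big]=f'(x_a)^2-f(x_a)f''(x_a)=\kappa(x_a)f(x_a)f(x_{a+1}).
\]
By~\eqref{eq:separate} and the product form of $F$, the integrand is therefore $(L_\cC F)(\bz)$. Summing over $\cC$ proves~\eqref{eq:inversion}.
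\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}
\begin{proof}
Fix $\cC$. Since $1\le|J\cup A|\le|K|$, we have $D_{J\cup A}F\ge0$ on $\cP_n$. This settles the case $A=\varnothing$. Otherwise, we show that $L_\cC F(\bz)\ge0$ for every $\bz\in\cP_n$ with $z_a=z_{a+1}$ for all $a\in A$. By continuity, we may assume that $\bz$ has positive entries and no other ties. For small $\varepsilon\in\mathbb R^A$, let
\[
\Psi(\varepsilon)=(D_{J\cup A}F)\Big(\bz+\sum_{a\in A}\varepsilon_a(\be_a-\be_{a+1})\Big).
\]
If all $\varepsilon_a\ge0$, the argument lies in $\cP_n$, so $\Psi(\varepsilon)\ge0$.

Exchanging $x_a$ and $x_{a+1}$ preserves $F$ and changes the sign of $D_a$. By~\eqref{eq:separate}, it preserves the other factors of $D_{J\cup A}$. Thus $\Psi$ is odd in each $\varepsilon_a$, and vanishes whenever some $\varepsilon_a=0$. Since $\partial/\partial\varepsilon_a$ acts as $-D_a$,
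\[
2^{|A|}L_\cC F(\bz)=\Big(\prod_{a\in A}\frac{\partial}{\partial\varepsilon_a}\Big)\Psi(0)
=\lim_{\delta\downarrow0}\frac{\Psi(\delta,\dots,\delta)}{\delta^{|A|}}\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}
\begin{proof}
Theorem~\ref{thm:renyi} shows that (c) implies (b), and (b) implies (a) by taking $m=2$. We prove that (a) implies (c).

\smallbreak\noindent
\textbf{(Representation).} We first recall why $F$ is a mixture of Rényi entropies. The argument is the one used for divergences in~\cite{mu}. It rests on the following consequence of the main theorem of~\cite{jensen}: if $H_\alpha(\bp)>H_\alpha(\bq)$ for all $\alpha\in[0,\infty]$, then $\bp^{\otimes N}\preceq\bq^{\otimes N}$ for some $N\ge1$.

Suppose $H_\alpha(\bp)\ge H_\alpha(\bq)$ for all $\alpha$. Applying this result to $\bp^{\otimes j}\otimes\bu_2$ and $\bq^{\otimes j}$ gives $jF(\bp)+F(\bu_2)\ge jF(\bq)$ for every $j$. Hence $F(\bp)\ge F(\bq)$.

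The functions $\alpha\mapsto(H_\alpha(\bp)-H_\alpha(\bq))/N$ form a rational vector space in $C[0,\infty]$ that contains the constant $\log2$. By the previous paragraph, $(F(\bp)-F(\bq))/N$ defines a positive rational-linear functional on this space. Positivity makes it continuous, so it extends to the closure, with norm equal to its value at the constant $1$. The Hahn--Banach and Riesz theorems now give $F=\int H_\alpha\,d\xi$ for a finite positive measure $\xi$ on $[0,\infty]$.

\smallbreak\noindent
\textbf{(No mass in $(0,1)$).} For $0<x\le1/30$, consider
\begin{align*}
\bp&=(1-12x,\,5x,\,3x,\,2x,\,2x), & \bp\wedge\bq&=(1-12x,\,4x,\,4x,\,2x,\,2x),\\
\bq&=(1-12x,\,4x,\,4x,\,3x,\,x), & \bp\vee\bq&=(1-12x,\,5x,\,3x,\,3x,\,x).
\end{align*}
Let $a=x^\alpha(5^\alpha+3^\alpha-2\cdot4^\alpha)$ and $b=x^\alpha(3^\alpha+1-2\cdot2^\alpha)$. The values of $S_\alpha$ at $\bp$, $\bq$ and $\bp\vee\bq$ are obtained from $S_\alpha(\bp\wedge\bq)$ by adding $a$, $b$ and $a+b$. So for $\alpha\notin\{0,1,\infty\}$,
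\[
\Gamma_\alpha:=H_\alpha(\bp\wedge\bq)+H_\alpha(\bp\vee\bq)-H_\alpha(\bp)-H_\alpha(\bq)
=\frac{1}{\alpha-1}\log\Big(1+\frac{ab}{S_\alpha(\bp\wedge\bq)S_\alpha(\bp\vee\bq)}\Big),
\]
while $\Gamma_0=\Gamma_1=\Gamma_\infty=0$.

For $1<\alpha<\infty$, we have $0\le a\le(5x)^\alpha$ and $0\le b\le M(\alpha-1)(3x)^\alpha$ for an absolute constant $M$. Both power sums are at least $2^{-\alpha}$. Hence $\Gamma_\alpha\le M(60x^2)^\alpha\le60Mx^2$.

For $0<\alpha<1$, both $a$ and $b$ are negative, so $\Gamma_\alpha<0$. Both power sums are at most $5$. On any interval $[\beta,\gamma]\subset(0,1)$ we therefore have $\Gamma_\alpha\le-cx^{2\gamma}$, where $c>0$ depends only on $\beta$ and $\gamma$. By (a),
\[
0\le\int\Gamma_\alpha\,d\xi\le60Mx^2\,\xi[0,\infty]-cx^{2\gamma}\,\xi[\beta,\gamma].
\]
Letting $x\to0$ gives $\xi[\beta,\gamma]=0$. This proves (c).

\smallbreak\noindent
\textbf{(Volumes).} If $\xi$ is carried by $[1,\infty]$, then $\int\nu_\alpha\,d\xi$ represents $F$. This measure is well defined, since $\alpha\mapsto\nu_\alpha(B)$ is measurable for cones $B$ and hence for all Borel sets. Conversely, if $F$ is a volume on every $\cP_n$, then (c) holds. Continuity of the measure gives $\xi\{0\}\log2\le F(1-x,x)\to F(\bu_1)=0$ as $x\downarrow0$.
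\end{proof}

\subsection{Proof of Theorem~\ref{thm:region}}\label{app:region}
\begin{proof}
The atoms of $(F(\bp_I))_I$ are $c_{[m]}=F(\bp_{[m]})$ and $c_U=\Delta F(\bp_U;(\bp_i)_{i\notin U})$ for $U\ne[m]$. By Theorem~\ref{thm:renyi}, they are nonnegative in the settings of (a) and (b).

\smallbreak\noindent
\textbf{(Part (a)).} Write a valid inequality as $\sum_U\gamma_Uc_U\ge0$. Fix $U$, and take $\bp_i=\bu_2$ for $i\in U$ and $\bp_i=\bu_1$ otherwise. The only nonzero atom is $c_U=\log2$, so $\gamma_U\ge0$.

\smallbreak\noindent
\textbf{(Part (b)).} If no $\bp_i$ is deterministic, then the largest entry $t$ among them is less than one. So $\bp_{[m]}\preceq\bh(0,t)\ne\bu_1$, and $c_{[m]}>0$.

Conversely, let atoms be given, and list the nonempty proper subsets of $[m]$ as $U_1,\dots,U_M$. We use two facts. First, replacing an entry $w$ of a PMF by the block $w\ba$, where $\ba$ is a PMF, increases $T_\alpha$ by $w^\alpha T_\alpha(\ba)$. Second, on the segment from $\bu_1$ to $\bu_N$, which is a chain, $T_\alpha$ increases continuously from $0$ to $T_\alpha(\bu_N)$. The latter tends to infinity with $N$, because $\alpha\le1$.

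Start with $0<w_1<1/2$. Given $w_j$, take $N_j$ large and choose $\ba_j\preceq\bb_j$ on the segment from $\bu_1$ to $\bu_{N_j}$ with
\[
T_\alpha(\bb_j)=1,\qquad T_\alpha(\ba_j)=1+c_{U_j}/w_j^\alpha .
\]
Both have $N_j$ positive entries. Let $w_{j+1}$ be half the smallest entry of $w_j\bb_j$. Then $W:=\sum_{j\le M}w_j\le2w_1<1$.

For a PMF $\br$, let $\bq$ be the sorted concatenation of $(1-W)\br,w_1\bb_1,\dots,w_M\bb_M$. Then
\[
T_\alpha(\bq)=T_\alpha(1-W,w_1,\dots,w_M)+\sum_{j\le M}w_j^\alpha+(1-W)^\alpha T_\alpha(\br).
\]
The first two terms tend to zero with $w_1$. So we can choose $w_1$, and then $\br$, such that $T_\alpha(\bq)=c_{[m]}$.

Let $\bp_i$ be obtained from $\bq$ by replacing $w_j\bb_j$ with $w_j\ba_j$ for every $j$ with $i\in U_j$, and sorting. The $j$th replacement adds to $\phi_\bq$ the function
\[
\psi_j(t)=\sum_{k=1}^{N_j}\big(\min\{w_ja_{j,k},t\}-\min\{w_jb_{j,k},t\}\big).
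\]
It is nonnegative because $\ba_j\preceq\bb_j$. It vanishes outside $(w_{j+1},w_j)$, since all entries of both blocks lie in this interval. These intervals are disjoint, so Lemma~\ref{lem:lines} gives
\[
\phi_{\bp_I}=\min_{i\in I}\phi_{\bp_i}=\phi_\bq+\sum_{j:\,U_j\supseteq I}\psi_j .
\]
Now integrate against $\alpha t^{\alpha-2}\,dt$. The integral of $\psi_j$ is the increase in $T_\alpha$ under the $j$th replacement, which is $c_{U_j}$. Hence $T_\alpha(\bp_I)=\sum_{U\supseteq I}c_U$. In particular, no $\bp_i$ is deterministic.

\smallbreak\noindent
\textbf{(Part (c)).} The stated inequalities hold because $H_\alpha$ is nonnegative and Schur-concave. Conversely, let $v$ satisfy them, and let $\theta>0$. Apply (b) with $c_U=e^{(1-\alpha)\theta v_U}/(1-\alpha)$. Then
\[
H_\alpha(\bp_I)=\frac{1}{1-\alpha}\log\Big(1+\sum_{U\supseteq I}e^{(1-\alpha)\theta v_U}\Big)
\in\Big[\theta v_I,\ \theta v_I+\frac{m\log2}{1-\alpha}\Big].
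\]
Dividing by $\theta$ and letting $\theta\to\infty$ shows that $v$ satisfies every inequality that is valid for $H_\alpha$.
\end{proof}
\end{document}
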